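# Forbidden faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the vertices of the $n$-dimensional 0-1 cube that remain after $m$ given faces are removed. When the faces are single vertices, this polytope is known to have a compact extended formulation. For arbitrary faces, optimizing over it is NP-hard. We show that its worst-case extension complexity is governed by the overlap $r$, the largest number of given faces that contain a common vertex. Our main result is an exact linear extended formulation of size $2^{O(r^6\log^9(2nm))}$. In particular, removing pairwise disjoint faces leaves a polytope of quasi-polynomial extension complexity, although covering its vertices by faces of the cube that avoid the removed ones may take exponentially many faces. A complementary lower bound shows that the worst-case extension complexity is quasi-polynomial if and only if the permitted overlap is polylogarithmic.

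## 1 Introduction

We write $\mathrm{xc}(P)$ for the least number of inequalities in a linear extended formulation of a polytope $P$, and $[m]:=\{1,\dots,m\}$. A *literal* is an equation $x_j=\beta$ with $\beta\in\{0,1\}$. Its *opposite* is $x_j=1-\beta$. Throughout, a *face* is a nonempty face of $[0,1]^n$. The literals of a face are those that hold on all of it, and the coordinates it does not fix are *free*.

**Definition 1.** Let $G_1,\dots,G_m$ be faces, and let $Y$ be the set of points of $\{0,1\}^n$ that lie in none of them. Given $c\in\mathbb Q^n$, the *forbidden-faces problem* is to minimize $c^\top x$ over $Y$ or to report that $Y$ is empty.

Angulo, Ahmed, Dey and Kaibel [1] settled the two extreme cases. If every $G_a$ is a vertex, then $\mathrm{xc}(\mathrm{conv}\,Y)=O(nm)$. If the faces are arbitrary, the problem contains vertex cover. Their motivation was a search that discards solutions once they have been evaluated. Such a search may discard a whole face at a time, and if it never discards a solution twice, the faces are pairwise disjoint. This suggests the following parameter.

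**Definition 2.** The *overlap* $r$ of $G_1,\dots,G_m$ is the largest number of these faces that contain a common vertex.

Thus $r=1$ means that the faces are pairwise disjoint. We set $L:=\lceil\log_2(4nm)\rceil$. Our results are as follows.

- In Section 2 we observe that the forbidden-faces problem is polynomially solvable for fixed $r$. We also show that the separating families of faces used in [1] can be exponentially large already for $r=1$.
- In Section 3 we prove the main theorem: $\mathrm{conv}\,Y$ has an extended formulation of size $2^{O(r^6L^8\log L)}$. It is exact for all objectives, whatever the size of their coefficients.
- In Section 4 we derive a similar bound for branch-and-bound trees.
- In Section 5 we prove a lower bound that grows with $r$. It shows that polylogarithmic overlap is the precise condition for quasi-polynomial size in the worst case.

| Forbidden list | Optimization | Worst-case extension complexity |
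|---|---|---|
| Vertices | Polynomial [1] | $O(nm)$ [1] |
| Disjoint faces | Polynomial (Prop. 4) | At most $2^{O(L^9)}$ (Thm. 6) |
| Overlap $r$ | Polynomial for fixed $r$ (Prop. 4) | At most $2^{O(r^6L^9)}$ (Thm. 6); lower bound in Prop. 16 |
| Arbitrary faces | NP-hard [1] | $2^{(nm)^{\Omega(1)}}$ (Prop. 16) |

*Table 1: Removing faces from the cube.*

We do not know whether polynomial size is attainable for $r=1$. Our results concern the cube. They do not extend the bounds of [1] for general 0-1 polytopes, nor do they settle the open entry in its classification.

In Boolean terms, a list of disjoint faces is an unambiguous DNF, and $Y$ is the solution set of a hitting formula [11]. Complementing unambiguous representations is known to have superpolynomial cost for automata [10] and for decomposable circuits [2, 15].

The closest precursor of our proof concerns the case $Y=\emptyset$. Filmus, Hirsch, Riazanov, Smal and Vinyals [8] show that unsatisfiable hitting formulas have quasi-polynomial tree-like refutations, and they also consider bounded overlap. The underlying idea goes back to Ehrenfeucht and Haussler [7]: a cover of the cube contains a face with few literals, and such a face yields a good branching variable. Here the faces cover only the vertices in a half-space, and one formulation must serve all half-spaces at once. Lemmas 10–13 address these two difficulties.

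Iterating disjunctions to capture valid inequalities is due to Bienstock and Zuckerberg [4] and to Fiorini, Huynh and Weltge [9]. Their number of rounds grows with the pitch or notch of the inequality, whereas ours does not depend on the inequality. Branching against a majority vector is the idea of the halving algorithm [13].

We will use the following form of the theorem of Balas [3].

**Lemma 3.** Let $R=\{x\mid \exists y:\ Ax+By\le b\}\subseteq[0,1]^n$ be nonempty, and let $E_1,\dots,E_k$ be faces. Then $\mathrm{conv}\bigcup_i(R\cap E_i)$ is the set of sums $\sum_i x^i$ for which there are $y^i$ and $\lambda\ge0$ with
$$\sum_i\lambda_i=1,\qquad Ax^i+By^i\le\lambda_ib,\qquad x^i_j=\beta\lambda_i\ \text{ for each literal } x_j=\beta \text{ of } E_i .$$

Empty intersections are allowed, since $R$ is nonempty and bounded and so $\lambda_i=0$ forces $x^i=0$.

## 2 Optimization and separating faces

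For $I\subseteq[m]$, let $G_I:=\bigcap_{a\in I}G_a$, with $G_\emptyset:=[0,1]^n$.

The next result is a direct use of the rank-based method [5, 14], and we claim no novelty for it. As far as we recall, the case $r=1$ has been raised under the name *weighted falsifiability of unambiguous DNFs*.

**Proposition 4.** The forbidden-faces problem can be solved in time polynomial in $n$, $(m+1)^r$ and the encoding length of $c$.

*Proof.* Let $\mathcal I$ consist of the subsets of $[m]$ of size at most $r$. By inclusion–exclusion, for $x\in\{0,1\}^n$,
$$\mathbf 1_Y(x)=\sum_{I\in\mathcal I}(-1)^{|I|}\,\mathbf 1_{G_I}(x).$$
Write $x=(p,q)$ with $p\in\{0,1\}^i$. Let $u(p)_I\in\{0,1\}$ indicate whether $p$ satisfies all literals on the first $i$ coordinates of the faces $G_a$, $a\in I$. Let $w(q)_I$ be $(-1)^{|I|}$ times the corresponding indicator for $q$. Then $\mathbf 1_Y(p,q)=u(p)^\top w(q)$.

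Let $B_0$ consist of the empty prefix. To obtain $B_i$, scan $B_{i-1}\times\{0,1\}$ by nondecreasing cost, and keep $p$ if $u(p)$ is not spanned by the vectors already kept. Then $|B_i|\le|\mathcal I|\le(m+1)^r$.

Suppose $(p,q)$ is optimal and $p\in B_{i-1}\times\{0,1\}$. The vector $u(p)$ is spanned by vectors $u(p')$ with $p'\in B_i$ no more expensive than $p$. One of them has $u(p')^\top w(q)\ne0$, so $(p',q)$ is optimal too. By induction, $B_n$ contains an optimal solution whenever $Y\neq\emptyset$. ∎

This algorithm discards prefixes according to $c$, so it does not provide a formulation. In [1], formulations are obtained from a *separating family*, that is, a family of faces whose vertices together form exactly $Y$. The sink function studied in [6] shows that this approach fails for disjoint faces.

**Proposition 5.** For every $m\ge3$ and $n=\binom m2$, there are $m$ pairwise disjoint faces for which every separating family has at least $2^{m-2}$ members.

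*Proof.* Identify $\{0,1\}^n$ with the orientations of the complete graph on $[m]$. Let $G_a$ be the face on which node $a$ is a sink. These faces are disjoint, and $|Y|=(1-m2^{1-m})2^n\ge2^{n-2}$. A face that avoids every $G_a$ fixes an outgoing edge at each node. These $m$ edges are distinct, so the face has at most $2^{n-m}$ vertices. ∎

## 3 An extended formulation

In this section we prove the following.

**Theorem 6.** Let $G_1,\dots,G_m$ be faces of $[0,1]^n$ with overlap $r$, and suppose $Y\ne\emptyset$. Then $\mathrm{conv}\,Y$ has a linear extended formulation with
$$2^{O(r^6L^8\log L)}$$
variables and constraints. It can be constructed within a time bound of the same form.

We fix a quasi-polynomial family of disjunctions in advance, and convexify with respect to all of them for several rounds. We then show that every valid inequality has a shallow proof by these disjunctions. The proof depends on the inequality, while the formulation does not.

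### 3.1 Construction

Set
$$\eta:=\frac1{64L},\qquad s:=1536L^2,\qquad\text{so that }\eta s=24L.$$

**Definition 7.** A *split* is a collection of faces of one of the following two types.

1. For $a\in[m]$, take the facets of the cube defined by the opposites of the literals of $G_a$.
2. Let $I_1,\dots,I_s\subseteq[m]$ have size at most $r$ and satisfy $G_{I_i}\neq\emptyset$. Call a literal *frequent* if it is a literal of $G_{I_i}$ for at least $6L$ indices $i$. Let $H$ be the face defined by the frequent literals; if a literal and its opposite are both frequent, keep just one of them, by any fixed rule. Take $H$ together with the facets defined by the opposites of the literals of $H$.

Every split covers $Y$ and has at most $n+1$ members. The family $\mathcal S$ of all splits satisfies
$$|\mathcal S|\le m+(m+1)^{rs}=2^{O(rL^3)}.$$
Define
$$R_0:=[0,1]^n,\qquad R_{d+1}:=\bigcap_{\sigma\in\mathcal S}\mathrm{conv}\bigcup_{E\in\sigma}(R_d\cap E).$$
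Then $Y\subseteq R_{d+1}\subseteq R_d$. By Lemma 3, each round multiplies the number of variables and constraints by $O(n|\mathcal S|)$. Hence, for $d\ge1$,
$$R_d\text{ has an explicit extended formulation of size }2^{O(d\,rL^3)}.\tag{1}$$

To *apply* a split $\sigma$ to a face $F$ is to give $F$ as children the nonempty sets $F\cap E$, $E\in\sigma$. Repeating this produces a tree of faces. Its *leaves* are the nodes to which no split is applied. A split node may have no children, and it is then not counted as a leaf. We say that from $F$ we can *reach* faces with a certain property *in depth $d$* if some such tree has root $F$, depth at most $d$, and that property at every leaf.

**Lemma 8.** Suppose that from $F$ we can reach, in depth $d$, faces on which $c^\top x\ge\gamma$ holds. Then $c^\top x\ge\gamma$ holds on $R_d\cap F$.

*Proof.* We use induction on $d$. The claim is clear if the root is a leaf. Otherwise, let $\sigma$ be the split applied at the root. Since $F$ is a face of the cube,
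$$R_d\cap F\subseteq\mathrm{conv}\bigcup_{E\in\sigma}(R_{d-1}\cap E\cap F).$$
By induction, the inequality holds on every set in this union. ∎

### 3.2 Light families

We measure progress by counting sets $I\subseteq[m]$ whose face $G_I$ still matters. By the literals of $I$ we mean those of $G_I$.

**Definition 9.** Let $\mathcal A$ be a nonempty family of subsets of $[m]$ whose faces meet a face $E$. The family is *$\alpha$-light in $E$* if

- every index $a\in[m]$ belongs to at most $\alpha|\mathcal A|$ members, and
- every literal on a free coordinate of $E$ is a literal of at most $\alpha|\mathcal A|$ members.

Consider a rule that assigns to each subface $E$ of $F$ a family $\mathcal A(E)$ of subsets of $[m]$ of size at most $r$. We call the rule *monotone* if $G_I\cap E\ne\emptyset$ for all $I\in\mathcal A(E)$, and $\mathcal A(E')\subseteq\mathcal A(E)$ whenever $E'\subseteq E$.

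**Lemma 10.** Let $\mathcal A$ be monotone, with $M:=|\mathcal A(F)|>0$. From $F$ we can reach, in depth $O(L)$, faces $E$ such that $|\mathcal A(E)|\le M/2$ or $\mathcal A(E)$ is $\eta$-light in $E$.

*Proof.* Consider a node $E$ with $|\mathcal A(E)|>M/2$.

Suppose first that some index $a$ belongs to more than $\frac\eta2|\mathcal A(E)|$ members. We apply the split of type 1 for $a$. Every child is disjoint from $G_a$, and so loses more than $\eta M/4$ members.

Otherwise, draw $I_1,\dots,I_s$ independently and uniformly from $\mathcal A(E)$. Consider a literal that belongs to a fraction $f$ of the members. By the Chernoff bounds:

- if $f>\eta/2$, its expected count exceeds $12L$, and it fails to be frequent with probability at most $e^{-3L/2}$;
- if $f\le\eta/8$, its expected count is at most $3L$, and it is frequent with probability at most $e^{-L}$.

Since $2ne^{-L}<1$, there is a sample for which neither event occurs for any literal. We apply the corresponding split of type 2.

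A child that comes from a facet contradicts a frequent literal. It therefore loses more than $\frac\eta8|\mathcal A(E)|>\eta M/16$ members.

The remaining child $E\cap H$, if nonempty, becomes a leaf. No literal on its free coordinates is frequent. Hence each such literal, and also each index, belongs to at most $\frac\eta2|\mathcal A(E)|\le\eta M/2$ members. If $|\mathcal A(E\cap H)|>M/2$, this family is thus $\eta$-light in $E\cap H$.

We continue at the other children as long as more than $M/2$ members remain. The depth is at most $8/\eta+1=O(L)$. ∎

### 3.3 Reducing the budget

Until the proof of Theorem 6, fix an inequality $c^\top x\ge\gamma$ that is valid for $Y$. Exchanging the values 0 and 1 of a coordinate affects only the tie-breaking rule in Definition 7, which plays no role. We may therefore assume $c\ge0$. We write $c(T):=\sum_{j\in T}c_j$.

Call a vertex $x$ of the cube *cheap* if $c^\top x<\gamma$. Every cheap vertex lies in some $G_a$. For a face $E$, let $z(E)$ be its vertex with all free coordinates equal to 0. The *budget* of $E$ is
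$$g(E):=\gamma-c^\top z(E).$$
The inequality holds on $E$ exactly when $g(E)\le0$.

If $G_I$ meets $E$, let $P_E(I)$ be the set of free coordinates of $E$ that $G_I$ fixes to 1. We abbreviate $P_E(\{a\})$ to $P_E(a)$. The face $G_I\cap E$ contains a cheap vertex if and only if $c(P_E(I))<g(E)$.

The next lemma says that a light family of inexpensive sets has a member that can be enlarged.

**Lemma 11.** Let $E$ be a face with $g:=g(E)>0$. Let $\mathcal B$ be $2\eta$-light in $E$, with $c(P_E(I))\le g/(8L)$ for all $I\in\mathcal B$. Then there are $I\in\mathcal B$ and $a\notin I$ such that $G_I\cap G_a\cap E\ne\emptyset$ and
$$|P_E(a)|\le L-1,\qquad c(P_E(a))\le g/2,\qquad P_E(a)\subseteq\bigcup_{J\in\mathcal B}P_E(J).$$

*Proof.* For a free coordinate $j$ of $E$, let $f_j$ be the fraction of the sets $I\in\mathcal B$ with $j\in P_E(I)$. Put $p_j:=2Lf_j$. By lightness, $p_j\le1/16$.

Choose a random vertex $z$ of $E$ by setting each free coordinate $j$ to 1 independently with probability $p_j$. The excess $c^\top z-c^\top z(E)$ has expectation
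$$2L\sum_jf_jc_j=\frac{2L}{|\mathcal B|}\sum_{I\in\mathcal B}c(P_E(I))\le\frac g4 .$$
With probability at least $1/2$, the excess is at most $g/2$. In that case $z$ is cheap and lies in a forbidden face. Hence there is an index $a$ with
$$\Pr[\,z\in G_a\text{ and the excess is at most }g/2\,]\ge\frac1{2m}.$$
In particular, $G_a$ meets $E$ and $c(P_E(a))\le g/2$.

Let $N$ be the set of free coordinates of $E$ that $G_a$ fixes to 0. Then
$$\prod_{j\in P_E(a)}p_j\prod_{j\in N}(1-p_j)\ge\frac1{2m}.$$
It follows that $f_j>0$ for all $j\in P_E(a)$, which gives the required inclusion. It also follows that $|P_E(a)|\le\log_2(2m)\le L-1$. Finally, $\sum_{j\in N}p_j\le\ln(2m)\le L$, so $\sum_{j\in N}f_j\le1/2$.

We now discard from $\mathcal B$ the members that contain $a$, those that fix a coordinate of $P_E(a)$ to 0, and those that fix a coordinate of $N$ to 1. The discarded fraction is at most
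$$2\eta+2\eta(L-1)+\tfrac12=\tfrac1{32}+\tfrac12<1 .$$
For any remaining member $I$, the faces $G_I$, $G_a$ and $E$ have no opposite literals, so they have a common vertex. ∎

Set $\varepsilon:=1/(16rL^2)$.

**Lemma 12.** From any face $F$ with $g:=g(F)>0$ we can reach, in depth $O(r^2L^2)$, faces $E$ with $g(E)\le(1-\varepsilon)g$.

*Proof.* Call a coordinate $j$ *small* if $c_j<\varepsilon g$. For $\ell\geq 1$ and $E\subseteq F$, let $\mathcal A_\ell(E)$ consist of the sets $I$ of size $\ell$ such that
$$G_I\cap E\ne\emptyset,\qquad\text{all coordinates in }P_F(I)\text{ are small},\qquad c(P_F(I))\le\ell L\varepsilon g .$$
The last two conditions refer to $F$, so $\mathcal A_\ell$ is monotone for $\ell\le r$. Also, $\mathcal A_{r+1}(E)=\emptyset$ by the definition of the overlap.

Call $E$ *unfinished* if $g(E)>(1-\varepsilon)g$. Let $T(E)$ be the set of coordinates that are free in $F$ and fixed to 1 in $E$. If $E$ is unfinished, then $c(T(E))<\varepsilon g$. In particular, all coordinates in $T(E)$ are small, and $g(E)>g/2$.

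*Claim.* If $E$ is unfinished, $\ell\le r$ and $\mathcal A_{\ell+1}(E)=\emptyset$, then $\mathcal A_\ell(E)$ is not a nonempty $\eta$-light family in $E$.

Suppose that it is. Each member $I$ satisfies
$$c(P_E(I))\le c(P_F(I))\le rL\varepsilon g=\frac g{16L}\le\frac{g(E)}{8L}.$$
So Lemma 11 applies, and gives a member $I$ and an index $a\notin I$. The set $P_E(a)$ has at most $L-1$ elements. They are all small, because each lies in some $P_E(J)\subseteq P_F(J)$ with $J\in\mathcal A_\ell(E)$.

Since $P_F(a)\subseteq T(E)\cup P_E(a)$, all coordinates in $P_F(a)$ are small and $c(P_F(a))\le L\varepsilon g$. Therefore $I\cup\{a\}\in\mathcal A_{\ell+1}(E)$. This contradiction proves the claim.

We now treat $\ell=r,r-1,\dots,1$ in turn. When stage $\ell$ starts, $\mathcal A_{\ell+1}$ is empty at all unfinished leaves. We repeatedly apply Lemma 10 to $\mathcal A_\ell$ at the unfinished leaves where this family is nonempty. By the claim, each application at least halves the family at every resulting unfinished leaf. As $m^\ell<2^{\ell L}$, the family is empty after $\ell L$ applications. The total depth is $O(r^2L^2)$.

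Suppose an unfinished leaf $E$ remains at the end. Then $z(E)$ is cheap, so it lies in some $G_a$. We have $P_F(a)\subseteq T(E)$, and thus $\{a\}\in\mathcal A_1(E)$. But $\mathcal A_1(E)$ is empty. Hence no leaf is unfinished. ∎

### 3.4 Arbitrary coefficients

Iterating Lemma 12 gives a depth proportional to the bit length of $c$, which need not be polylogarithmic. To remove this dependence, we show that a moderate reduction of the budget eliminates a constant fraction of a light family.

For $\ell\ge1$, let $\mathcal C_\ell(E)$ consist of the sets $I$ of size $\ell$ such that $G_I\cap E$ contains a cheap vertex. For $\ell\le r$, this rule is monotone.

**Lemma 13.** Let $1\le\ell\le r$, and suppose that $\mathcal C_{\ell+1}(F)=\emptyset$ and $\mathcal C_\ell(F)\ne\emptyset$. From $F$ we can reach, in depth $O(r^3L^4\log L)$, faces $E'$ with
$$|\mathcal C_\ell(E')|\le\tfrac34|\mathcal C_\ell(F)|.$$

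*Proof.* Apply Lemma 10 to $\mathcal C_\ell$. It remains to treat a leaf $E$ in which $\mathcal C:=\mathcal C_\ell(E)$ is nonempty and $\eta$-light. Put
$$g:=g(E)>0,\qquad\theta:=\frac g{8L},\qquad\mathcal B:=\{I\in\mathcal C\mid c(P_E(I))\le\theta\}.$$

We first show that $|\mathcal B|<|\mathcal C|/2$. Otherwise $\mathcal B$ is $2\eta$-light in $E$. Lemma 11 then gives a set $I\cup\{a\}$ of size $\ell+1$ whose face meets $E$, with
$$c(P_E(I\cup\{a\}))\le\theta+g/2<g.$$
This contradicts $\mathcal C_{\ell+1}(E)=\emptyset$.

Starting from $E$, apply Lemma 12 up to $\lceil\varepsilon^{-1}\ln(16L)\rceil$ times along every branch, stopping if the budget becomes nonpositive. In depth $O(r^3L^4\log L)$ we reach faces $E'$ with $g(E')\le\theta/2$.

Fix such a face. If $g(E')\le0$, then $\mathcal C_\ell(E')$ is empty. Otherwise, let $T$ be the set of coordinates that are free in $E$ and fixed to 1 in $E'$. Then $c(T)=g-g(E')<g$.

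Let $I\in\mathcal C_\ell(E')\setminus\mathcal B$. We have
$$P_E(I)\subseteq T\cup P_{E'}(I),\qquad c(P_E(I))>\theta,\qquad c(P_{E'}(I))<g(E')\le\theta/2 .$$
Consequently $c(T\cap P_E(I))>\theta/2$. On the other hand, since $\mathcal C$ is $\eta$-light in $E$,
$$\sum_{I\in\mathcal C}c(T\cap P_E(I))\le\eta|\mathcal C|\,c(T)<\eta g|\mathcal C| .$$
Therefore
$$|\mathcal C_\ell(E')\setminus\mathcal B|\le\frac{2\eta g}\theta|\mathcal C|=\frac{|\mathcal C|}4 .$$
Together with $|\mathcal B|<|\mathcal C|/2$, this gives $|\mathcal C_\ell(E')|\le\frac34|\mathcal C|\le\frac34|\mathcal C_\ell(F)|$. ∎

**Proposition 14.** There is $d=O(r^5L^5\log L)$, depending only on $r$ and $L$, with the following property. For every inequality $c^\top x\ge\gamma$ that is valid for $Y$, from $[0,1]^n$ we can reach, in depth $d$, faces on which the inequality holds.

*Proof.* The family $\mathcal C_{r+1}$ is empty on every face. For $\ell=r,\dots,1$ in turn, we apply Lemma 13 until $\mathcal C_\ell$ is empty at all leaves. There are at most $m^\ell$ sets of size $\ell$, so stage $\ell$ takes $O(\ell L)$ applications along each branch. The total depth is $O(r^2L)\cdot O(r^3L^4\log L)$.

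At the end, $\mathcal C_1(E)=\emptyset$ for every leaf $E$. Since every cheap vertex lies in a forbidden face, $E$ has no cheap vertex. ∎

*Proof of Theorem 6.* Take $d$ from Proposition 14. By Lemma 8, every inequality that is valid for $Y$ holds on $R_d$. As $Y\subseteq R_d$, we obtain $R_d=\mathrm{conv}\,Y$. The size bound follows from (1). The formulation is constructed by listing $\mathcal S$ and writing down the system of Lemma 3 recursively. ∎

## 4 Application to branch-and-bound

The natural relaxation of $Y$ has one inequality for each forbidden face, stating that at least one of its literals is violated. Proposition 14 shows that branching on single variables closes the gap of this relaxation with a small tree.

**Corollary 15.** Let the overlap be $r$, and let $c^\top x\ge\gamma$ be valid for $Y$. There is a tree of branchings on single variables with $2^{O(r^5L^6\log L)}$ leaves, such that every leaf is contained in a forbidden face or satisfies $c^\top x\ge\gamma$.

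*Proof.* Take the tree of Proposition 14. To simulate a split, go through the free coordinates fixed by its defining face, $G_a$ or $H$. Branch on each one, and continue on the side that agrees with the defining face.

This produces at most $n+1$ faces. Each is contained in a member of the split or, for type 1, in $G_a$. In the first case we continue with the subtree of that member, restricted to the smaller face. In the second case we stop. There are at most $(n+1)^d$ leaves in total. ∎

Taking $Y=\emptyset$, $c=0$ and $\gamma=1$ recovers quasi-polynomial refutations of hitting formulas, with a worse exponent than in [8]. For $Y\ne\emptyset$ the tree must in general depend on the objective. Indeed, a single tree whose leaves are each contained in a forbidden face or disjoint from all of them would give a separating family, and Proposition 5 shows that such a family can be exponentially large.

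## 5 Large overlap

We finally show that the dependence on $r$ cannot be avoided. The correlation polytope is
$$\mathrm{COR}(q):=\mathrm{conv}\{(z,y)\mid z\in\{0,1\}^q,\ y_{ij}=z_iz_j\text{ for }i<j\}.$$
Kaibel and Weltge [12] proved that $\mathrm{xc}(\mathrm{COR}(q))\ge(3/2)^q$.

**Proposition 16.** For all integers $b\ge2$ and $1\le k\le2^b$, there is a list of faces with $nm\le2^{10b}$ and overlap at most $k^2$ such that
$$\mathrm{xc}(\mathrm{conv}\,Y)\ge2^{kb/2}\ge(nm)^{k/20}.$$

*Proof.* Let $q:=kb$, and divide $[q]$ into $k$ blocks of size $b$. We work in the cube with coordinates $(z,y)$, so $n\le q^2$. Group the coordinates $y_{ij}$ by the unordered pair of blocks, possibly equal, that contain $i$ and $j$. Order each group arbitrarily.

For each group, each assignment of $z$ on its blocks, and each $y_{ij}$ in the group, we forbid one face. It is defined by three requirements: $z$ takes the given assignment on these blocks, the earlier coordinates of the group equal the corresponding products, and $y_{ij}$ differs from $z_iz_j$.

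A vertex avoids all these faces exactly when $y_{ij}=z_iz_j$ for all $i<j$. Thus $\mathrm{conv}\,Y=\mathrm{COR}(q)$, whose extension complexity is at least $(3/2)^{kb}\ge2^{kb/2}$.

The faces of one group are pairwise disjoint, and there are at most $k^2$ groups. Hence the overlap is at most $k^2$. Finally, $m\le k^2b^24^b$, so $nm\le k^4b^44^b\le2^{10b}$. ∎

**Corollary 17.** Let $\rho:\mathbb N\to\mathbb N$ satisfy $\rho\ge1$. Let $\Xi(N)$ be the largest extension complexity of $\mathrm{conv}\,Y$ over all lists with $Y\ne\emptyset$, $nm\le N$ and overlap at most $\rho(N)$. Then, as $N\to\infty$,
$$\Xi(N)\le2^{(\log N)^{O(1)}}\quad\Longleftrightarrow\quad\rho(N)\le(\log N)^{O(1)}.$$

*Proof.* Sufficiency follows from Theorem 6. For necessity, apply Proposition 16 with $b:=\lfloor(\log_2N)/10\rfloor$ and $k:=\min\{\lfloor\sqrt{\rho(N)}\rfloor,2^b\}$. If $\rho$ is not bounded by a power of $\log N$, then neither is $kb/2\le\log_2\Xi(N)$. ∎
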